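\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathbb E}
\title{\textbf{Insecticide spraying can defeat linear feedback laws for the sterile insect technique control system}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textbf{We ask whether killing additional mosquitoes can save a population that a linear sterile male feedback would otherwise eliminate. We use the standard model without Allee effect, with females outliving wild males and wild males outliving sterile ones. We prove that it can, through periodic spraying that kills almost all adults. For releases proportional to the wild males, resisting every insecticide schedule raises the required gain from order $R$ to order $R\log R$, as the offspring number $R$ grows with the death and development rates fixed. We find the first two terms of this gain. For laws that measure the males and their current emergence rate, we also find the exact threshold for stabilisation when the hatching speed varies as well.}
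\end{abstract}
\noindent\textbf{Keywords:} Sterile Insect Technique, Linear feedback, Robust stabilisation, Insecticide, Hydra effect, Seasonality.

\section{Introduction}
Programmes based on the Sterile Insect Technique (SIT) are seldom run in isolation. Breeding sites are treated, adults are sprayed during disease outbreaks, and rain makes many eggs hatch together. A release rule should therefore keep working under events that it does not control.

We consider the control system of \cite{SBD} without Allee effect. Nonlinear stabilising feedback laws for it were built in \cite{AAC,Bliman}, and those of \cite{Bliman} tolerate errors in the parameters and measurements. The linear law proportional to the wild males was proposed in \cite{AAC}, where its global stability was left open. Agbo Bidi \cite{A} proved global stability for two linear laws that also contain an egg term, with gain $\sigma>(R-1)/\gamma$. Here $R$ is the offspring number and $\gamma$ is the competitiveness of sterile males. He observed that a weaker condition already rules out positive equilibria. The proofs in \cite{Bliman,A} keep the ratio of sterile to wild males above $(R-1)/\gamma$ at all large times.

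Combinations of SIT with insecticide were studied in \cite{Barclay,AD}, and weather effects were simulated in \cite{DD}. In ecology, a population increase caused by additional mortality is called a hydra effect \cite{Abrams}. To our knowledge, the following question has not been considered: \emph{can non-selective killing defeat a globally stabilising linear SIT feedback, and what gain prevents this?}

Section~\ref{sec:model} describes the model, in which we assume $\delta_F<\delta_M<\delta_s$ for the death rates of females, wild males and sterile males. Section~\ref{sec:periodic} shows that weekly, almost total, spraying defeats a globally stabilising wild male law for the parameters of \cite{A}. Section~\ref{sec:arbitrary} contains the main result. For the law $u=\alpha M$, it says that resisting all insecticide schedules moves the critical gain
\[
\text{from}\quad \frac{\delta_s}{\gamma}(R-1)\quad\text{to}\quad
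\frac{2\delta_F}{\gamma}\,R\,\big(\log(2R)-2+o(1)\big),
\]
as $R\to\infty$ with the death and development rates fixed. It also covers laws with an egg term, provided $R/(1+\gamma\sigma)$ is large. Section~\ref{sec:season} lets the hatching speed vary too. If the egg term follows the current emergence rate, the condition $\sigma>(R-1)/\gamma$ then becomes the exact one for the laws of \cite{A}, apart from the case of equality.

\section{Sterile insect technique control system}\label{sec:model}
The state is $x=(E,F,M,F_s,M_s)^T\in[0,+\infty)^5$. Its components are the aquatic stage, the females mated by wild males, the wild males, the females mated by sterile males, and the sterile males. Put
\[
a=\nu_E+\delta_E,\qquad p=\frac{M}{M+\gamma M_s},\qquad w=(1-\nu)\nu_E\,h(t)E,
\]
so that $w$ is the emergence rate of wild males. The system is
\begin{equation}\label{sys}
\begin{aligned}
\dot E&=\beta_EF\big(1-E/K(t)\big)-\big(a\,h(t)+\ell(t)\big)E,\\
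\dot F&=\nu\nu_Eh(t)E\,p-(\delta_F+\mu(t))F,\\
\dot M&=w-(\delta_M+\mu(t))M,\\
\dot F_s&=\nu\nu_Eh(t)E\,(1-p)-(\delta_F+\mu(t))F_s,\\
\dot M_s&=u-(\delta_s+\mu(t))M_s .
\end{aligned}
\end{equation}
Here $K>0$ is the capacity of the breeding sites and $h$ is the speed of the aquatic stage. The functions $\ell\ge0$ and $\mu\ge0$ are the mortalities due to larvicide and adulticide. We assume that $1/K,h,\ell,\mu$ are measurable and locally bounded, and that $\inf h>0$. We also allow adulticide \emph{pulses} at a locally finite set of times $t_i>0$. At $t_i$, all four adult components are multiplied by the same factor $s_i\in[0,1]$. Solutions are right-continuous.

We call these data an \emph{environment}. A \emph{treatment} is an environment with $h\equiv1$. The treatment with constant $K$ and no insecticide gives the system of \cite{A}.

\begin{table}[ht]
\centering
\begin{tabular}{clc}
\toprule
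&\textbf{Meaning}&\textbf{Value}\\
\midrule
$\beta_E$&Oviposition rate&8\\
$\nu_E,\ \delta_E$&Aquatic development and death rates&0.05,\ 0.03\\
$\delta_F,\ \delta_M,\ \delta_s$&Adult death rates&0.04,\ 0.1,\ 0.12\\
$\nu$&Proportion of females at emergence&0.49\\
\bottomrule
\end{tabular}
\caption{Values from Table 1 of \cite{A}, with rates per day. They give $R=61.25$.}
\label{tab}
\end{table}

All parameters are positive, with $\nu<1$ and $\gamma\le1$. We write
\[
R=\frac{\beta_E\nu\nu_E}{a\delta_F},\qquad \HH(z)=\frac{R}{1+\gamma z},\qquad \hat\delta=\delta_s-\delta_M,
\]
and assume throughout that $R>1$ and $\delta_F<\delta_M<\delta_s$. Our feedback laws are
\begin{equation}\label{law}
u=\sigma w+\alpha M+\kappa M_s,\qquad \sigma,\alpha\ge0,\quad 0\le\kappa\le\hat\delta .
\end{equation}
With such a law we associate
\[
d=\delta_s-\kappa\ge\delta_M,\qquad \omega=\alpha-\sigma(d-\delta_M),\qquad
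\theta=\frac{\sigma\delta_M+\alpha}{d}=\sigma+\frac{\omega}{d}.
\]
The two laws of \cite{A} are $\alpha=\kappa=\hat\delta$, and $\kappa=0$ with $\alpha>\sigma\hat\delta$. Both have $\omega>0$. In the system of \cite{A}, equilibria satisfy $M_s=\theta M$, and one with $E>0$ exists exactly when $\HH(\theta)>1$.

\begin{proposition}\label{wp}
If $E(0)>0$, system \eqref{sys}--\eqref{law} has a unique solution on $[0,+\infty)$. It satisfies $E>0$, and $M(t)>0$ for $t>0$ outside the pulse times. On bounded intervals it depends continuously on $x(0)$. For constant $K$, it also depends continuously on $1/K\in[0,+\infty)$, and the bound $E\le K$ is preserved.
\end{proposition}
\begin{proof}
Both $M$ and $M_s$ are sums of a nonnegative initial term and a positive integral operator applied to $E$. A change of at most $\varepsilon$ in $\log E$ on $[0,t]$ therefore changes $\log p$ by at most $2\varepsilon$. Thus $F$ is a locally Lipschitz causal functional of the positive function $E$, and Picard iteration applies to the first equation. The solution is global, since its growth is at most exponential and $\dot E/E$ is locally bounded below. Continuity follows from uniqueness, the Arzel\`a--Ascoli theorem and dominated convergence. Finally, $\dot E<0$ when $E=K$.
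\end{proof}

When $M=M_s=0$, we let $p$ take any value in $[0,1]$. Our stability statements cover all solutions, including those with $E(0)=0$. For these, either $E>0$ on $(0,+\infty)$, or $E\equiv F\equiv0$ and the other components decay exponentially. We omit this last, trivial, case from the proofs. The letters $C,c$ denote positive constants that may change between lines.

\section{Linear feedback stabilisation}
In Sections~\ref{sec:periodic} and~\ref{sec:arbitrary} we assume $h\equiv1$ and $\omega>0$. Set
\[
H=\HH(\sigma),\qquad A=\frac{\gamma\omega}{1+\gamma\sigma},\qquad B=a\delta_FH,
\]
\[
f=\beta_EF,\qquad m=\frac{M}{(1-\nu)\nu_E},\qquad
n=\frac{\gamma(M_s-\sigma M)}{(1+\gamma\sigma)(1-\nu)\nu_E},\qquad q=\frac{m}{m+n}.
\]
Then $q=(1+\gamma\sigma)p$ and, between pulses,
\begin{equation}\label{red}
\begin{aligned}
\dot E&\le f-aE,&\dot f&=BEq-(\delta_F+\mu)f,\\
\dot m&=E-(\delta_M+\mu)m,\qquad&\dot n&=Am-(d+\mu)n .
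\end{aligned}
\end{equation}
We shall use the functions
\begin{gather*}
S(r,t)=e^{-\int_r^t\mu}\prod_{r<t_i\le t}s_i,\qquad
\varphi(t)=\int_0^te^{-(d-\delta_M)r}dr,\\
k(t)=\int_0^te^{-\delta_Fr-a(t-r)}dr .
\end{gather*}
The last two equations of \eqref{red} give
\begin{equation}\label{mn}
\begin{aligned}
m(t)={}&S(0,t)e^{-\delta_Mt}m(0)+\int_0^tS(r,t)e^{-\delta_M(t-r)}E(r)\,dr,\\
n(t)={}&S(0,t)\big(e^{-dt}n(0)+A\varphi(t)e^{-\delta_Mt}m(0)\big)\\
&+A\int_0^tS(r,t)e^{-\delta_M(t-r)}\varphi(t-r)E(r)\,dr .
\end{aligned}
\end{equation}
We have $n(0)\ge-(\sigma/\omega)Am(0)$ and $\varphi(t)e^{-\delta_Mt}\ge te^{-dt}$. Hence $n(t)\ge0$ for $t\ge\sigma/\omega$; this is the argument of \cite[Propositions 3.1 and 3.2]{A}. Until that time, $\norm{x(t)}\le C\norm{x(0)}$ uniformly over treatments. In stability proofs we may therefore assume that $y=(E,f,m,n)$ is nonnegative from $t=0$. We may also ignore $F_s$, since $\dot F_s\le\nu\nu_EE-\delta_FF_s$.

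\subsection{Linear feedback laws under periodic spraying}\label{sec:periodic}
To attribute a failure to spraying, we first need to know that the law works without it.

\begin{proposition}\label{base}
Assume $\omega>0$ and $\HH(\theta)<1$. For every treatment with $\mu=0$ and no pulses, $\mathbf 0$ is globally asymptotically stable.
\end{proposition}
\begin{proof}
The hypothesis reads $Bd/(A+d)<a\delta_F$. Let $y(0)\neq0$ lie in a bounded set, on which the constants may depend. On $[0,1]$ we have $\dot E\ge f-CE$ and $\dot f\ge-\delta_Ff$. Following the chain $f\to E\to m\to n$ gives $n(1)\ge c\norm{y(0)}$. Also $\norm{y(1)}\le C\norm{y(0)}$.

For $t\ge1$, let $(\bar E,\bar f)$ solve
\[
\dot{\bar E}=\bar f-a\bar E,\qquad \dot{\bar f}=Bq(t)\bar E-\delta_F\bar f,
\]
with $\bar E(1)=C\norm{y(0)}$ and $\bar f(1)=a\bar E(1)$. For $C$ large, comparison gives $E\le\bar E$ and $f\le\bar f$. The classical Riccati variable $\lambda=\dot{\bar E}/\bar E$ satisfies
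\[
\dot\lambda=Bq-(\lambda+a)(\lambda+\delta_F),\qquad\lambda(1)=0 .
\]
Thus $-\delta_F\le\lambda\le\sqrt B$. Since $\delta_F<\delta_M\le d$, it follows that $\norm{y}\le C\bar E$.

With $z=\dot n/n\ge-d$, we have $q=(z+d)/(z+d+A)$. This is concave in $z$, so it lies below its tangent at $z=0$. Consequently
\[
\dot\lambda+(a+\delta_F)\lambda\le-c+\eta\,\frac{\dot n}{n},
\qquad \eta=\frac{BA}{(A+d)^2}<\frac{a\delta_F}{d}<a .
\]
Integrate and use $n(t)/n(1)\le C\bar E(t)/\bar E(1)$ to obtain
\[
(a+\delta_F-\eta)\log\frac{\bar E(t)}{\bar E(1)}\le C-ct .
\]
Hence $\norm{y(t)}\le C\norm{y(0)}e^{-ct}$ on each bounded set of initial data.
\end{proof}

\begin{remark}\label{const}
A constant adulticide rate $\mu$ is also harmless. It adds $\mu$ to $\delta_F,\delta_M,d$ and leaves $A,B$ unchanged. Since $\delta_F<d$, the inequality $Bd/(A+d)<a\delta_F$ is preserved.
\end{remark}

By \emph{$(T,s)$-spraying} we mean the treatment with constant $K$, with $\ell=\mu=0$, and with pulses of factor $s$ at times $T,2T,\dots$.

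\begin{proposition}\label{pers}
Let $\omega>0$, $K>0$ and $b=\max\{a-\delta_M,0\}$. Suppose that $T>0$ satisfies
\begin{equation}\label{test}
B\int_0^T\frac{e^{-(a+b)t}}{1+At/2}\,k(T-t)\,dt>1-e^{-aT}.
\end{equation}
Then there is $s_0>0$ such that, for every $s\in[0,s_0]$, the system under $(T,s)$-spraying has a $T$-periodic solution with $E>0$. For $s=0$, every solution with $0<E(0)\le K$ satisfies $\inf E>0$.
\end{proposition}
\begin{proof}
First take $1/K=0$ and $x(0)=(1,0,0,0,0)^T$. Then $e^{at}E(t)$ is nondecreasing. By \eqref{mn} and $\varphi(t)\le t$, the quotient $n(t)/(Am(t))$ is at most the mean of $t-r$ over $[0,t]$ for the weight $e^{\delta_Mr}E(r)$. This weight becomes nondecreasing after multiplication by $e^{br}\in[1,e^{bt}]$, so the mean is at most $e^{bt}t/2$. Hence $q(t)\ge e^{-bt}/(1+At/2)$ on $(0,T)$. By \eqref{test},
\[
E(T)=e^{-aT}+B\int_0^TE(t)q(t)k(T-t)\,dt>1 .
\]

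Now restore $K$, and let $P(z)$ be the value of $E(T)$ when $x(0)=(z,0,0,0,0)^T$. Dividing the solution by $z$ replaces $1/K$ by $z/K$. By Proposition~\ref{wp}, $P(z)>z$ for small $z>0$. Moreover $P$ is continuous and positive on $(0,K]$. For every sufficiently small $E_1>0$, it therefore maps $[E_1,K]$ into $(E_1,K]$. This gives the assertion for $s=0$, because $F$ is bounded and so $\dot E\ge-CE$.

By uniform continuity, there is $\eta>0$ such that $E(T)\in[E_1,K]$ for all initial data in $D=[E_1,K]\times[0,\eta]^4$. Just before time $T$, the adult components are bounded by some $C$ on $D$. For $s\le\eta/C$, the period map sends $D$ continuously into itself. Brouwer's theorem gives a fixed point.
\end{proof}

\begin{theorem}\label{hydra}
Take the values of Table~\ref{tab}, $\gamma=1$, any constant $K>0$, and $u=\alpha M$ with
\[
7.23<\alpha\le11 .
\]
Without spraying, $\mathbf 0$ is globally asymptotically stable. Under $(7,s)$-spraying with $s\ge0$ small enough, there is a periodic solution with $E>0$. Under $(7,0)$-spraying, every solution with $0<E(0)\le K$ satisfies $\inf E>0$.
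\end{theorem}
\begin{proof}
Since $(R-1)\delta_s=7.23$, Proposition~\ref{base} gives the first claim. Here $A=\alpha$, $B=0.196$, $a=0.08$ and $b=0$. It suffices to check \eqref{test} for $A=11$. We have
\[
e^{at}k(t)=\frac{e^{0.04t}-1}{0.04}\ge t+0.02\,t^2 .
\]
Put $I_j=\int_0^7(7-t)^j/(t+2/11)\,dt$. Then
\[
I_1=\tfrac{79}{11}\log39.5-7>19.4,\qquad I_2=\tfrac{79}{11}I_1-24.5>114.8 .
\]
After multiplication by $e^{7a}$, the left side of \eqref{test} is at least
\[
0.196\cdot\tfrac{2}{11}\,(I_1+0.02\,I_2)>0.77,
\]
whereas the right side is $e^{0.56}-1<0.76$.
\end{proof}

In biological terms, killing every adult once a week, including every fertilised female, saves the population. Each pulse leaves the aquatic stage intact. The law $u=\alpha M$ releases sterile males only after wild males have reappeared, so the first females to emerge often find a fertile mate. Their eggs more than repay the loss.

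\subsection{Linear feedback laws under arbitrary treatments}\label{sec:arbitrary}
We now bound the effect of all treatments at once. The idea is to view partial killing as an average of total killings at random times. Although the system is nonlinear, a correlation inequality shows that this replacement can only overestimate fertile matings.

Let $v$ be continuous on $[0,T]$, with $0<v\le1$ on $(0,T]$. Write $q[v]=m/(m+n)$, where
\begin{equation}\label{aux}
\dot m=v-\delta_Mm,\qquad\dot n=Am-dn,\qquad m(0)=n(0)=0 .
\end{equation}
Define
\[
\Gamma=\sup_{T>0}\ \sup_v\ \frac{B}{1-e^{-aT}}\int_0^Tv(t)\,q[v](t)\,k(T-t)\,dt .
\]

\begin{proposition}\label{gain}
If $\omega>0$ and $\Gamma<1$, there are $C,c>0$ such that, for every treatment and every solution,
\begin{equation}\label{ges}
\norm{x(t)}\le C\norm{x(0)}e^{-ct}\qquad\forall t\ge0 .
\end{equation}
\end{proposition}
\begin{proof}
Fix a treatment and a solution with $y(0)\ge0$. Let $\Pi$ be the random set made of a Poisson process of intensity $\mu$ and of the times $t_i$, each included independently with probability $1-s_i$. Let $L(t)$ be the last point of $\Pi$ in $(0,t]$, or $0$ if there is none. Then
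\begin{equation}\label{prob}
\mathbb P\big(L(t)\le r\big)=\mathbb P\big(\Pi\cap(r,t]=\emptyset\big)=S(r,t),\qquad 0\le r\le t .
\end{equation}
The function $E$ remains that of the fixed, deterministic, solution. For $0\le\tau<t$, put
\begin{gather*}
m_\tau(t)=\int_\tau^te^{-\delta_M(t-r)}E(r)\,dr,\\
N_\tau(t)=\int_\tau^te^{-\delta_M(t-r)}\big(1+A\varphi(t-r)\big)E(r)\,dr,
\qquad q_\tau(t)=\frac{m_\tau(t)}{N_\tau(t)} .
\end{gather*}
Clearly $N_\tau(t)$ decreases with $\tau$. The number $1/q_\tau(t)$ is a weighted mean of $1+A\varphi(t-r)$, and increasing $\tau$ removes the largest values. So $q_\tau(t)$ increases with $\tau$.

In \eqref{mn}, the initial term of $n$ is at least $A\varphi(t)$ times that of $m$. The integral term of $n$ is at most $A\varphi(t)$ times that of $m$. Deleting both initial terms thus cannot decrease $q$. By \eqref{prob} and Chebyshev's inequality for oppositely monotone functions, for almost every $t$,
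\begin{equation}\label{cheb}
q(t)\le\frac{\EE\, m_{L(t)}(t)}{\EE\, N_{L(t)}(t)}
=\frac{\EE\big[N_{L(t)}(t)\,q_{L(t)}(t)\big]}{\EE\, N_{L(t)}(t)}
\le\EE\, q_{L(t)}(t).
\end{equation}
The event $\{L(t)\le r\}$ is independent of $L(r)$, and on it $L(t)=L(r)$. Inserting \eqref{cheb} in the equation for $f$ therefore gives
\begin{align*}
f(t)&\le f(0)e^{-\delta_Ft}+B\int_0^tS(r,t)\,\EE\big[q_{L(r)}(r)\big]E(r)e^{-\delta_F(t-r)}dr\\
&=f(0)e^{-\delta_Ft}+B\,\EE\int_{L(t)}^tq_{L(t)}(r)E(r)e^{-\delta_F(t-r)}dr .
\end{align*}
Let $0=\tau_0<\dots<\tau_J=t$ be the subdivision of $[0,t]$ by $\Pi$. Integrating $\dot E\le f-aE$, we find
\begin{multline*}
E(t)\le E(0)e^{-at}+f(0)k(t)\\
+\EE\sum_{i=0}^{J-1}e^{-a(t-\tau_{i+1})}B\int_{\tau_i}^{\tau_{i+1}}E(r)q_{\tau_i}(r)k(\tau_{i+1}-r)\,dr .
\end{multline*}
Now $q_{\tau_i}(\tau_i+\cdot)=q[v]$ for $v=E(\tau_i+\cdot)/\sup_{[0,t]}E$. Hence the $i$th term is at most
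\[
\Gamma\,\big(e^{-a(t-\tau_{i+1})}-e^{-a(t-\tau_i)}\big)\sup_{[0,t]}E,
\]
and the sum telescopes. The argument can be started at any $t_0\in[0,t]$, which yields the first of the inequalities
\begin{align*}
E(t)&\le E(t_0)e^{-a(t-t_0)}+f(t_0)k(t-t_0)+\Gamma\sup_{[t_0,t]}E,\\
f(t)&\le f(t_0)e^{-\delta_F(t-t_0)}+\frac{B}{\delta_F}\sup_{[t_0,t]}E .
\end{align*}
The second follows from $q\le1$.

Let $U(t)=\sup_{r\ge t}\max\{E(r),\delta_Ff(r)/(2B)\}$. Since $\Gamma<1$ and $k$ is bounded, $U(0)\le C\norm{y(0)}$. Choose $\rho$ with $\max\{\Gamma,1/2\}<\rho<1$. As $k(t)\to0$, there is $T_1$, independent of the treatment and of the solution, with $U(t+T_1)\le\rho\,U(t)$ for all $t$. So $E$ and $f$ decay exponentially, and \eqref{red} gives the same for $m$ and $n$.
\end{proof}

\begin{proposition}\label{window}
Let $c_1=2\delta_M+d$. For every $v$ as above and every interval $I\subset[0,T]$ of length $\tau$,
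\[
\int_Iv\,q[v]\,dt\le Q_A(\tau):=\frac2A\log\Big(1+\frac{A\tau}{2}\Big)+\frac{c_1\tau}{A}.
\]
\end{proposition}
\begin{proof}
The increasing function $g(m)=Am^2/(2+dm)$ satisfies
\[
d\,g(m)+g'(m)=Am\,\frac{4+3dm+d^2m^2}{(2+dm)^2}\le Am .
\]
In \eqref{aux} we have $\dot m\le1$, so $(n-g(m))'\ge-d\,(n-g(m))$. Thus $n\ge g(m)$, and
\[
q[v]\le\frac{2+dm}{2+dm+Am}\le\frac{2}{2+Am}+\frac dA .
\]
Using $v=\dot m+\delta_Mm\le1$, we get
\[
v\,q[v]\le\frac{2\dot m}{2+Am}+\frac{c_1}{A}.
\]
Integrate over $I$, across which $m\ge0$ increases by at most $\tau$.
\end{proof}

\begin{theorem}\label{main}
Fix $a,\delta_F,\delta_M,d$ and $\varepsilon>0$. There is $H_0$ such that the following holds for the law \eqref{law} whenever $H=R/(1+\gamma\sigma)\ge H_0$.
\begin{enumerate}
\item[(i)] If
\[
\omega\ge\frac{2\delta_FR}{\gamma}\big(\log(2H)-2+\varepsilon\big),
\]
then \eqref{ges} holds for all treatments and all solutions, with the same $C,c$.
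\item[(ii)] If
\[
0<\omega\le\frac{2\delta_FR}{\gamma}\big(\log(2H)-2-\varepsilon\big),
\]
then there is $T>0$ such that, for every $K>0$ and all small enough $s\ge0$, the system under $(T,s)$-spraying has a periodic solution with $E>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\Lambda=\log(2H)-2\pm\varepsilon$, with the sign $+$ in (i) and $-$ in (ii). Put $A_0=2\delta_FH\Lambda$, so that $2B/A_0=a/\Lambda$. The hypotheses become $A\ge A_0$ and $0<A\le A_0$ respectively. All $o(1)$ terms refer to $H\to\infty$.

\emph{A common estimate.} We have $k'=e^{-\delta_Ft}-ak$, so $k''<0$ wherever $k'=0$. Thus $k$ increases up to some time $t_*$ and then decreases. Its integral over $[0,+\infty)$ is $1/(a\delta_F)$. The function
\[
j(T)=\frac{a\,k(T)}{1-e^{-aT}}
\]
is the mean of $e^{-\delta_Fr}$ over $[0,T]$ for the weight $e^{ar}$. Hence, for some $c_0>0$,
\begin{equation}\label{j}
j(T)=1-\tfrac12\delta_FT+O(T^2),\qquad 1-j(T)\ge c_0T\quad\text{on }(0,t_*].
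\end{equation}
Write $\xi=\delta_F\Lambda T$ and $X=A_0T/2=H\xi$. Integration by parts gives
\[
\int_0^T\frac{k(T-t)}{1+A_0t/2}\,dt=\frac{2}{A_0}\Big[k(T)\log(1+X)-\int_0^Tk'(T-t)\log\frac{1+X}{1+A_0t/2}\,dt\Big].
\]
The last logarithm is nonnegative, and its integral over $[0,T]$ equals $T(1-\log(1+X)/X)\le T$. Also $k'=1+O(T)$ on $[0,T]$, and $\int_0^Tk=O(T^2)$. For every fixed real $c_2$, we obtain
\begin{equation}\label{exp}
\frac{B}{1-e^{-aT}}\int_0^T\Big(\frac1{1+A_0t/2}+\frac{c_2}{A_0}\Big)k(T-t)\,dt=\frac{\Psi(T)+O(T)}{\Lambda},
\end{equation}
uniformly in large $H$ and in $T\in(0,t_*]$, where
\[
\Psi(T)=j(T)\log(1+X)-1+\frac{\log(1+X)}{X}.
\]

\emph{Proof of (ii).} Choose $T=2/(\delta_F\Lambda)$, so that $X=2H$. By \eqref{j}, $\Psi(T)=\log(2H)-2+o(1)$. The right side of \eqref{exp} therefore exceeds $1$ for large $H$. Since
\[
\frac{e^{-(a+b)t}}{1+At/2}\ge\frac1{1+A_0t/2}-\frac{2(a+b)}{A_0},
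\]
condition \eqref{test} holds, and Proposition~\ref{pers} applies.

\emph{Proof of (i).} We show that $\Gamma<1$. As $Q_A$ decreases with $A$, Proposition~\ref{window} holds with $Q=Q_{A_0}$. The sets $I_z=\{t\in[0,T]:k(T-t)>z\}$ are intervals, so
\begin{equation}\label{cake}
\int_0^Tv\,q[v]\,k(T-t)\,dt\le\int_0^{k(t_*)}Q(|I_z|)\,dz .
\end{equation}

Suppose first that $T\ge t_*$. The function $Q$ is concave and increasing. By Jensen's inequality, \eqref{cake} is at most $k(t_*)Q(\tau_*)$, where $\tau_*=1/(a\delta_Fk(t_*))$. These values of $T$ thus contribute to $\Gamma$ at most
\[
j(t_*)\,\frac Ba\,Q(\tau_*)=j(t_*)\,\frac{\log(1+A_0\tau_*/2)+c_1\tau_*/2}{\Lambda}=j(t_*)+o(1),
\]
and $j(t_*)<1$.

Suppose now that $T\le t_*$. Each nonempty $I_z$ starts at $0$, so the right side of \eqref{cake} equals $\int_0^TQ'(t)k(T-t)\,dt$. By \eqref{exp} with $c_2=c_1$, it remains to prove that, for every fixed $C$,
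\begin{equation}\label{sup}
\sup_{0<T\le t_*}\big(\Psi(T)+CT\big)\le\log(2H)-2+o(1).
\end{equation}
If $\xi\le e^{-2}$, then $T=o(1)$ and $\Psi\le\log(1+He^{-2})=\log H-2+o(1)$. If $\xi\ge e^{-2}$, then, uniformly,
\[
\log H-2\le\log(1+X)=\log H+\log\xi+o(1),\qquad\frac{\log(1+X)}{X}=o(1).
\]
Using $CT\le(C/c_0)(1-j(T))$, we deduce
\[
\Psi(T)+CT\le\log H-1+\Big[\log\xi-\big(1-j(T)\big)\Big(\log H-2-\frac C{c_0}\Big)\Big]+o(1).
\]
The factor $\log H-2-C/c_0$ equals $\Lambda(1+o(1))$. By \eqref{j}, the bracket is at most $\log\xi-c_0\xi/(2\delta_F)$ for large $H$. This is below $\log2-1$ once $\xi$ exceeds some fixed $\xi_1$. For $\xi\le\xi_1$, the bracket equals $\log\xi-\xi/2+o(1)$, and the maximum of $\log\xi-\xi/2$ is $\log2-1$. This proves \eqref{sup}. Proposition~\ref{gain} completes the proof.
\end{proof}

\begin{remark}\label{fifty}
Inequality \eqref{cake} also gives a bound valid for all $A$ and $H$:
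\[
\Gamma\le\frac Ba\max\big\{Q_A(t_*),\ j(t_*)Q_A(\tau_*)\big\}.
\]
For Table~\ref{tab}, $t_*=25\log2$, $j(t_*)=2/3$ and $\tau_*=50$. With $\gamma=1$ and $u=\alpha M$, we get $\Gamma<0.99$ for every $\alpha\ge50$.
\end{remark}

The practical meaning is that no fixed safety factor protects the wild male law for all species. Take $C>1$ and $\alpha=C\delta_s(R-1)/\gamma$. This law eliminates the unsprayed population, but spraying defeats it once the fecundity is high enough. To the accuracy of Theorem~\ref{main}, no combination of larvicide and adulticide is worse than total spraying with a period close to $2/(\delta_F\log H)$.

\subsection{Linear feedback laws under seasonal hatching}\label{sec:season}
We now allow every environment and either sign of $\omega$. For $\omega<0$, the ratio $M_s/M$ can fall below $\theta$ while few mosquitoes emerge. We therefore replace pointwise bounds by an average over emerging females. The proof uses a storage function in the sense of \cite{Willems}.

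\begin{proposition}\label{entropy}
Let $0<\rho<\min\{\sigma,\theta\}$. There is $C>0$ such that, in every environment, every solution satisfies
\[
\int_0^tw\,p\,dr\le\frac1{1+\gamma\rho}\int_0^tw\,dr+CM(0)\qquad\forall t\ge0 .
\]
\end{proposition}
\begin{proof}
Let $d_\rho=d\theta/\rho>d$. Let $Y$ solve $\dot Y=\sigma w+\alpha M-(d_\rho+\mu)Y$ with $Y(0)=0$, and undergo the same pulses as the adults. Then $0\le Y\le M_s$. Put
\[
N=\frac{M+\gamma Y}{1+\gamma\rho},\qquad z=\frac MN,\qquad
\zeta=\frac{1+\gamma\sigma}{1+\gamma\rho}>1,\qquad g=\frac{d_\rho-\delta_M+\gamma\alpha}{1+\gamma\rho}>0 .
\]
We have $p\le z/(1+\gamma\rho)\le1$, and
\[
\dot N=\zeta w+gM-(d_\rho+\mu)N,\qquad\zeta\delta_M+g=d_\rho .
\]
With $\chi=(\zeta-1)\delta_M/d_\rho$, define
\[
D=M\log z-M+N,\qquad W=D+\chi(\zeta M-N),
\]
extended by continuity to $M=0$. The minimum of $W/N$ over $z>0$ is $1-\chi-e^{-\chi\zeta}$. Since $\chi\zeta\le\zeta-1$,
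\[
1-e^{-\chi\zeta}\ge\frac{\chi\zeta}{1+\chi\zeta}\ge\chi .
\]
So $W\ge0$. As $W$ is homogeneous of degree one in $(M,N)$, neither $\mu$ nor a pulse can increase it.

It remains to differentiate with $\mu=0$. Using $\log z\le z-1$, $z\log z\ge z-1$ and $z(z-1)\ge z-1$, we find
\begin{align*}
\dot D&=w\big[\log z-\zeta(z-1)\big]-N\big[\delta_Mz\log z+(z-1)(gz-d_\rho)\big]\\
&\le-(\zeta-1)\,w\,(z-1)+(\zeta-1)\delta_M(M-N).
\end{align*}
Moreover $\zeta\dot M-\dot N=-d_\rho(M-N)$. Hence $\dot W\le-(\zeta-1)w(z-1)$. Integration gives $\int_0^tw(z-1)\,dr\le W(0)/(\zeta-1)\le CM(0)$, and the result follows.
\end{proof}

\begin{theorem}\label{season}
Consider any law \eqref{law}.
\begin{enumerate}
\item[(i)] If $\min\{\sigma,\theta\}>(R-1)/\gamma$, then \eqref{ges} holds in every environment. The constants depend on the environment only through $\inf h$.
\item[(ii)] If $\min\{\sigma,\theta\}<(R-1)/\gamma$, then for every constant $K>0$ there is a periodic $h>0$, taking at most two values, for which the system without insecticide has a periodic (possibly constant) solution with $E>0$.
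\end{enumerate}
\end{theorem}
\begin{proof}
(i) Choose $\rho$ with $(R-1)/\gamma<\rho<\min\{\sigma,\theta\}$. The function $V=E+\beta_EF/\delta_F$, used in \cite{AAC}, does not increase at pulses and satisfies
\[
\dot V\le\frac{a}{(1-\nu)\nu_E}\,w\,(Rp-1).
\]
Since $\HH(\rho)<1$, Proposition~\ref{entropy} gives $\sup V+\int_0^\infty w\le C\norm{x(0)}$. The adult components are dominated by the solution of a stable linear system with input $w$. Also $E\le Cw/\inf h$. Therefore
\[
\sup_{t\ge0}\norm{x(t)}+\int_0^\infty\norm{x(t)}\,dt\le C\norm{x(0)},
\]
and the same holds from any initial time. We finish with Datko's argument \cite{Datko}:
\[
t\norm{x(t)}\le C\int_0^t\norm{x(r)}\,dr\le C^2\norm{x(0)} .
\]
So the norm is at least halved over each interval of length $2C^2$.

(ii) If $\HH(\theta)>1$, take $h\equiv1$ and the equilibrium with $E>0$. Otherwise $H=\HH(\sigma)>1$, and we can fix $E_1\in(0,K)$ with
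\begin{equation}\label{E1}
K\big(1-e^{-HE_1/K}\big)>E_1 .
\end{equation}
Consider initial data in $D_\varepsilon=[E_1,K]\times[0,\varepsilon]^4$.

Begin with a short wet season, in which $h=\varepsilon^{-2}$ on $[0,\varepsilon]$. Put $G(t)=\int_0^tw$. On this interval,
\[
e^{-\delta_M\varepsilon}G\le M\le\varepsilon+G,\qquad M_s\le\varepsilon+\sigma G+\alpha\varepsilon(\varepsilon+G).
\]
Hence $p\ge p_\varepsilon(G)$, for a function $p_\varepsilon$ with values in $[0,1]$ that does not depend on the initial data. For each $G>0$, it tends to $1/(1+\gamma\sigma)$ as $\varepsilon\to0$. From $\dot E\ge-ahE$ we get
\[
G(\varepsilon)\ge G_\varepsilon:=(1-\nu)\nu_EE_1(1-e^{-a/\varepsilon})/a .
\]
Thus
\[
F(\varepsilon)\ge e^{-\delta_F\varepsilon}\frac{\nu}{1-\nu}\int_0^{G_\varepsilon}p_\varepsilon(G)\,dG
\ \xrightarrow[\varepsilon\to0]{}\ \frac{\delta_FHE_1}{\beta_E}.
\]

Continue with a dry season of length $T$, at first with $h=0$. The adult components decay exponentially, and solving the first equation gives
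\[
E(\varepsilon+T)\ge K\Big(1-\exp\Big(-\frac{\beta_EF(\varepsilon)(1-e^{-\delta_FT})}{\delta_FK}\Big)\Big).
\]
Choose $\varepsilon$ small and then $T$ large. By \eqref{E1}, at time $\varepsilon+T$ we have $E>E_1$ and all adult components are below $\varepsilon/2$, with a uniform margin on $D_\varepsilon$.

A small constant $h>0$ in the dry season changes the smooth vector field obtained for $h=0$ by $O(h)$ on bounded sets. By Gronwall's lemma, the period map still sends $D_\varepsilon$ into itself. Brouwer's theorem gives the periodic solution.
\end{proof}

Biologically, a cohort that hatches all at once after a drought meets only the sterile males released through the egg term. For the laws of \cite{A} we have $\theta>\sigma$, so the threshold is $\sigma=(R-1)/\gamma$. The gap between the stability condition of \cite{A} and the absence of equilibria is thus the price of resisting all seasons.

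For $\omega\le0$ we have $\theta\le\sigma$, and there is no such price: the condition $\HH(\theta)<1$ suffices in every environment. For example, the pure egg law $u=\sigma w$ works in all environments when $\sigma>\delta_s(R-1)/(\gamma\delta_M)$. For Table~\ref{tab} and $\gamma=1$, this reads $\sigma>72.3$.

\section{Conclusion}
Among the laws \eqref{law} with $\HH(\theta)<1$, those with $\omega\le0$ withstand every insecticide schedule and every season, provided they follow the current emergence rate. Those with $\omega>0$ withstand larvicide and constant adulticide (Proposition~\ref{base} and Remark~\ref{const}), but some of them are defeated by pulses (Theorem~\ref{hydra}). Theorem~\ref{main} gives the gain that prevents this when $R/(1+\gamma\sigma)$ is large.

Our examples use pulses that kill almost all adults, and we have not estimated the largest harmful survival factor. For the wild male law with Table~\ref{tab} and $\gamma=1$, the gains between $11$ and $50$ remain undecided, as does the case of equality in Theorem~\ref{season}. It would also be useful to know how an Allee effect, which hinders mating just after a pulse, changes these thresholds.

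\end{document}
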